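\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ran}{Ran}

\title{A Short Proof of Local Quadratic Convergence of an\\ Interpolatory Framework for Dominant Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mengi's subspace framework estimates the dominant pole of a descriptor system by the dominant poles of small projected systems. His convergence theorem bounds the error of an iterate by a constant times the square of the previous error, provided both iterates are near the pole, which is simple, and several nondegeneracy conditions hold. We derive this theorem from one identity for adjugate matrices and the Taylor remainder of a fixed polynomial. No interpolation theorem is used. Apart from the iteration being well defined, the only nondegeneracy condition we keep is a lower bound on the numerator of the reduced transfer function at its pole. A separate argument shows that, if the numerator of the full transfer function is also nonzero at the pole, the exponent $2$ can be raised to $2q+2$, where $q$ is the interpolation parameter.
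\end{abstract}

\noindent\textbf{Key words.} dominant pole, descriptor system, projection, adjugate, quadratic convergence

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 93C05, 93A15

\section{Introduction}
The subject of this note is the computation of the dominant pole of a descriptor system
\begin{equation}\label{eq:sys}
	Ex'(t) = Ax(t) + Bu(t), \qquad y(t) = Cx(t) + Du(t),
\end{equation}
with $A,E\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$ and $D\in\mathbb C^{p\times m}$. Writing $\adj$ for the adjugate, we put
\[
	K(s) := sE-A, \qquad d(s) := \det K(s), \qquad N(s) := C\,\adj(K(s))\,B .
\]
The polynomial $d$ is assumed not to vanish identically, and the transfer function is
\[
	H(s) \;=\; CK(s)^{-1}B + D \;=\; N(s)/d(s) + D .
\]
All norms are 2-norms unless marked otherwise.

A simple finite eigenvalue $\lambda$ of the pencil $K$ has right and left eigenvectors $v,w$ with $w^\ast Ev=1$. When all finite eigenvalues are simple, the \emph{dominant pole} $\lambda_1$ is one that maximizes $\|Cv\|\,\|w^\ast B\|/|\mathrm{Re}\,\lambda|$. Our arguments do not use this maximality. They need only the standing assumption that $\lambda_1$ is a simple root of $d$.

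\subsection{Motivation}\label{sec:motivation}
Mengi \cite{Mengi} introduced a subspace framework that estimates $\lambda_1$ when $n$ is large. It builds bases $V_j,W_j$ from resolvents at the current estimate $\mu_j$, and takes for $\mu_{j+1}$ the dominant pole of the projected system. An integer $q$ controls how many directions are added at each step; he requires $q\ge1$ if $m=p$, and $q\ge2$ otherwise. His main theorem \cite[Theorem~4.3]{Mengi} states that
\begin{equation}\label{eq:goal}
	|\lambda_1-\mu_{j+1}| \;\le\; \Gamma\,|\lambda_1-\mu_j|^2
\end{equation}
for a constant $\Gamma$, whenever $\mu_j,\mu_{j+1}$ are close enough to $\lambda_1$ and the following hold:
\begin{enumerate}
	\item[(H1)] $d(\mu_j)\ne0$;
	\item[(H2)] $\|CV_j\,\adj(W_j^\ast K(\mu_{j+1})V_j)\,W_j^\ast B\|\ge\beta$ for a prescribed $\beta>0$;
	\item[(H3)] $N(\lambda_1)\ne0$;
	\item[(H4)] $\mu_j$ is not a pole of the system projected by $V_j,W_j$;
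	\item[(H5)] the Hessian of $f:=|d|^2/\|N\|_F^2$ in $(\mathrm{Re}\,s,\mathrm{Im}\,s)$ is invertible at $\lambda_1$.
\end{enumerate}
The subspaces change at every step, so it matters that $\Gamma$ and the required closeness do not depend on them. Our aim is an elementary proof in which this independence can be read off directly.

\subsection{Literature and Our Approach}
The proof in \cite{Mengi} starts from a tangential interpolation theorem of model reduction (see \cite{BG}), and deduces that the full and reduced transfer functions agree to second order at $\mu_j$. The agreement is passed on to $f$ and its reduced counterpart $f_j$. The derivatives of $f_j$ up to third order are then bounded on a disk, uniformly in the subspaces, by an appeal to arguments from earlier work. Finally, $\lambda_1$ and $\mu_{j+1}$ are compared as minimizers of $f$ and $f_j$ by a Newton-type estimate. Aziz, Mengi and Voigt \cite{AMV} follow a similar route for nonlinear eigenvalue problems. We know of no other proof of \eqref{eq:goal} for this framework. The older dominant pole algorithm \cite{MLP}, for $m=p=1$, is Newton's method for $1/H$ and is analyzed by Rommes and Sleijpen \cite{RS}; it does not accumulate subspaces.

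We use the projected system at the single point $\mu_{j+1}$ and never differentiate it. The polynomial $X(s)=\adj(K(s))B$ satisfies $K(s)X(s)=d(s)B$, and, for $m\le p$, the columns of its linear Taylor polynomial at $\mu_j$ lie in the right projection subspace. The adjugate of the singular projected matrix annihilates the contribution of this Taylor polynomial. What is left expresses $d(\mu_{j+1})$ through the Taylor remainder of $X$.

The ingredients have precedents. That rational Krylov subspaces contain the Taylor coefficients of $K(s)^{-1}B$ is the basis of moment matching \cite{Grimme,BG}. Locating a Ritz value by means of an approximate eigenvector in the subspace is standard; see, e.g., \cite{JS}. Clearing denominators is also a familiar way to locate the poles of a rational approximant, used recently in \cite[Theorem~3.2]{SN}. The doubling of the exponent in Section~\ref{sec:higher} is an instance of the classical principle that the error of a two-sided projection is a product of left and right errors; see \cite{BO} for eigenvalues and \cite{Grimme,Lin} for transfer functions.

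\subsection{Contributions and Outline}
The main contribution is identity \eqref{eq:key} and the resulting proof of \eqref{eq:goal}. For iterates near $\lambda_1$, it needs only (H1), (H2) and $q\ge1$, for all $m$ and $p$, and it gives explicit constants.

Section~\ref{sec:framework} recalls the framework, and Section~\ref{sec:rate} contains the whole proof. Section~\ref{sec:higher} is a supplement on which that proof does not depend. It obtains the local bound with exponent $2q+2$ for every $q\ge0$ under (H1)--(H3).

\section{The Subspace Framework}\label{sec:framework}
We describe the framework of \cite{Mengi} for one dominant pole. It maintains subspaces $\mathcal V_j,\mathcal W_j\subseteq\mathbb C^n$ of equal dimension, with orthonormal bases given by the columns of $V_j,W_j$. Starting from $\mathcal V_0,\mathcal W_0$, iteration $j\ge1$ has two steps.
\begin{enumerate}
	\item Let $\mu_j$ be the dominant pole of $CV_{j-1}(W_{j-1}^\ast K(s)V_{j-1})^{-1}W_{j-1}^\ast B+D$. Stop if a termination test is met.
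	\item Enlarge $\mathcal V_{j-1},\mathcal W_{j-1}$ to $\mathcal V_j,\mathcal W_j$ so that, with $G:=K(\mu_j)^{-1}$,
	\begin{equation}\label{eq:expand}
		\Ran\big[(GE)^kGB\,P_R\big]\subseteq\mathcal V_j, \qquad
		\Ran\big[(CG(EG)^k)^\ast P_L\big]\subseteq\mathcal W_j
		\qquad (k=0,\dots,q).
	\end{equation}
\end{enumerate}
The factors $P_R,P_L$ give the left and right blocks the same number of columns:
\[
	P_R=\begin{cases} I_m & \text{if } m\le p,\\ H(\mu_j)^\ast & \text{if } m>p,\end{cases}
	\qquad\qquad
	P_L=\begin{cases} I_p & \text{if } p\le m,\\ H(\mu_j) & \text{if } p>m.\end{cases}
\]
The analysis uses only the inclusions \eqref{eq:expand} and the fact that the next iterate is an eigenvalue of the projected pencil:
\begin{equation}\label{eq:ritz}
	\det\big(W_j^\ast K(\mu_{j+1})V_j\big)=0 .
\end{equation}

\section{Rate of Convergence of the Subspace Framework}\label{sec:rate}
Fix $j\ge1$, and abbreviate $\mu:=\mu_j$ and $\nu:=\mu_{j+1}$. Let $r\le n$ be the dimension of $\mathcal V_j$ and $\mathcal W_j$, and define
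\[
	M:=W_j^\ast K(\nu)V_j, \qquad Z:=V_j\,\adj(M)\,W_j^\ast, \qquad X(s):=\adj(K(s))\,B .
\]
In this section $q\ge1$. We assume (H1) and (H2), which now read as follows.

\begin{assumption}\label{ass}
The matrix $K(\mu)$ is invertible, and $\|CZB\|\ge\beta$ for a prescribed $\beta>0$.
\end{assumption}

We may suppose $m\le p$, so that $P_R=I_m$. Otherwise replace $(A,E,B,C,D)$ by $(A^\ast,E^\ast,C^\ast,B^\ast,D^\ast)$, exchange $V_j$ and $W_j$, and conjugate $\lambda_1,\mu,\nu$. This exchanges $m$ and $p$, and preserves \eqref{eq:expand}, \eqref{eq:ritz}, each of (H1)--(H3), and all distances.

\medskip\noindent
\textit{The identity.} Near $\mu$ we have $X(s)=d(s)K(s)^{-1}B$. Hence
\[
	X(\mu)=d(\mu)\,GB \qquad\text{and}\qquad X'(\mu)=d'(\mu)\,GB-d(\mu)\,GEGB
\]
have their columns in $\mathcal V_j$ by \eqref{eq:expand}. The matrix $ZK(\nu)$ annihilates $\mathcal V_j$, because \eqref{eq:ritz} gives
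\[
	ZK(\nu)V_j=V_j\,\adj(M)\,M=\det(M)\,V_j=0 .
\]
Multiplying $d(\nu)B=K(\nu)X(\nu)$ on the left by $CZ$ therefore yields
\begin{equation}\label{eq:key}
	\boxed{\;d(\nu)\,CZB \;=\; CZK(\nu)\,\big[\,X(\nu)-X(\mu)-(\nu-\mu)X'(\mu)\,\big].\;}
\end{equation}

\medskip\noindent
\textit{The estimate.} Choose $\delta_0>0$ such that the disk $|s-\lambda_1|\le\delta_0$ contains no root of $d$ other than the simple root $\lambda_1$. By compactness, there are $\alpha,\xi>0$ and $\rho\ge1$, determined by the full system alone, such that on this disk
\begin{equation}\label{eq:consts}
	|d(s)|\ge\alpha\,|s-\lambda_1|, \qquad \|K(s)\|\le\rho, \qquad \|X''(s)\|\le2\xi .
\end{equation}
Let $\mu,\nu$ lie in the disk. By Taylor's theorem, the bracket in \eqref{eq:key} has norm at most $\xi|\nu-\mu|^2$. The singular values $\sigma_1\ge\dots\ge\sigma_r$ of $M$ are at most $\rho$, so a singular value decomposition of $M$ gives
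\begin{equation}\label{eq:Z}
	\|Z\|=\|\adj(M)\|=\sigma_1\cdots\sigma_{r-1}\le\rho^{\,n-1},
\end{equation}
where the product is $1$ if $r=1$. Taking norms in \eqref{eq:key} and using $\|CZB\|\ge\beta$, we obtain
\begin{equation}\label{eq:step}
	|\nu-\lambda_1|\;\le\;\gamma\,|\nu-\mu|^2, \qquad \gamma:=\frac{\|C\|\,\rho^{\,n}\,\xi}{\alpha\beta}.
\end{equation}

Now let $\mu,\nu$ be within $\delta:=\min\{\delta_0,1/(4\gamma)\}$ of $\lambda_1$. Then $\gamma|\nu-\mu|\le\frac12$, so \eqref{eq:step} gives $|\nu-\lambda_1|\le\frac12|\nu-\mu|$. By the triangle inequality, $|\nu-\mu|\le2|\mu-\lambda_1|$. Inserting this into \eqref{eq:step} completes the proof of the following theorem.

\begin{theorem}[Local Quadratic Convergence]\label{thm:main}
Let $\lambda_1$ be a simple root of $d$, let $q\ge1$, and let $\beta>0$. There are $\delta,\gamma>0$, depending only on $A,E,B,C,\lambda_1$ and $\beta$, with the following property. If two consecutive iterates $\mu_j,\mu_{j+1}$ of the framework lie within $\delta$ of $\lambda_1$ and Assumption~\ref{ass} holds, then
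\[
	|\lambda_1-\mu_{j+1}|\;\le\;4\gamma\,|\lambda_1-\mu_j|^2 .
\]
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~4.3]{Mengi}, as restated in Section~\ref{sec:motivation}, and does not require (H3)--(H5). It also covers $q=1$ with $m\ne p$. That case lies outside the theorem in \cite{Mengi}, although fast convergence is observed for it in the experiments there. For $m\le p$ the second inclusion in \eqref{eq:expand} was not used, so the proof then applies to the one-sided variant $\mathcal W_j=\mathcal V_j$ as well.

\section{A Higher Order of Convergence}\label{sec:higher}
Using both inclusions in \eqref{eq:expand}, together with (H3), gives a larger exponent.

\begin{theorem}[Local Convergence of Order at Least $2q+2$]\label{thm:higher}
Let $\lambda_1$ be a simple root of $d$ with $N(\lambda_1)\ne0$, let $q\ge0$, and let $\beta>0$. There are $\delta,\Gamma>0$, depending only on system \eqref{eq:sys}, $\lambda_1$, $q$ and $\beta$, with the following property. If two consecutive iterates $\mu_j,\mu_{j+1}$ of the framework lie within $\delta$ of $\lambda_1$ and Assumption~\ref{ass} holds, then
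\[
	|\lambda_1-\mu_{j+1}|\;\le\;\Gamma\,|\lambda_1-\mu_j|^{2q+2}.
\]
\end{theorem}

\begin{proof}
We keep the notation of Section~\ref{sec:rate}, again suppose $m\le p$, and take $\delta\le\delta_0$. Put $h:=|\nu-\mu|$. The constants in $\mathcal O(\cdot)$ depend only on the data listed in the theorem.

Let $P:=I_p$ if $m=p$, and $P:=d(\mu)H(\mu)=N(\mu)+d(\mu)D$ if $m<p$. Then $P$ is a scalar multiple of $P_L$, and $P=\mathcal O(1)$. As $\mu,\nu\to\lambda_1$, the matrix $P^\ast N(\nu)$ tends to $N(\lambda_1)$ in the first case and to $N(\lambda_1)^\ast N(\lambda_1)$ in the second. Both limits are nonzero. So, for small $\delta$, there is a constant $\eta>0$ with
\begin{equation}\label{eq:eta}
	\|P^\ast N(\nu)\|\ge\eta .
\end{equation}

With $P$ held fixed, set $Y(s):=P^\ast C\adj(K(s))$. Write
\[
	X(\nu)=T+R_X, \qquad Y(\nu)=S+R_Y,
\]
where $T$ and $S$ are the Taylor polynomials of degree $q$ of $X$ and $Y$ about $\mu$, evaluated at $\nu$. The remainders $R_X,R_Y$ are $\mathcal O(h^{q+1})$. The $k$th derivative of $K(s)^{-1}$ at $\mu$ is $(-1)^kk!\,(GE)^kG$. Leibniz's rule and \eqref{eq:expand} thus show that $T=V_j\widehat T$ and $S=\widehat SW_j^\ast$ for some matrices $\widehat T,\widehat S$.

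From here on, $K$ stands for $K(\nu)$. Since $ZKT=0$, we have $d(\nu)\,CZB=CZKR_X$, as in \eqref{eq:key}. Assumption~\ref{ass} and \eqref{eq:Z} give $d(\nu)=\mathcal O(h^{q+1})$. Consequently,
\[
	KT=d(\nu)B-KR_X=\mathcal O(h^{q+1}), \qquad SK=d(\nu)P^\ast C-R_YK=\mathcal O(h^{q+1}).
\]

Next, the pseudoinverse $M^+$ is $\mathcal O(1)$. If $r=1$, then $M=M^+=0$. If $r\ge2$, then $\sigma_r=0$, while Assumption~\ref{ass} and \eqref{eq:Z} give $\beta\le\|B\|\|C\|\rho^{\,n}\sigma_{r-1}$. Hence $\|M^+\|=1/\sigma_{r-1}\le\|B\|\|C\|\rho^{\,n}/\beta$. From $M=MM^+M$ we now get
\[
	SKT=\widehat SM\widehat T=(SK)\,V_jM^+W_j^\ast\,(KT)=\mathcal O(h^{2q+2}),
\]
and therefore
\[
	d(\nu)\,P^\ast N(\nu)=Y(\nu)KX(\nu)=SKT+(SK)R_X+R_Y(KT)+R_YKR_X=\mathcal O(h^{2q+2}).
\]
By \eqref{eq:consts} and \eqref{eq:eta}, $|\nu-\lambda_1|\le c\,h^{2q+2}$ for a constant $c>0$. Decrease $\delta$ so that $c\,(2\delta)^{2q+1}\le\frac12$. Then $|\nu-\lambda_1|\le h/2$, so $h\le2|\mu-\lambda_1|$, and the claim holds with $\Gamma=2^{2q+2}c$.
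\end{proof}

\section{Concluding Remarks}
The quadratic bound for Mengi's framework follows by taking norms in \eqref{eq:key}. The subspaces enter that identity only through the matrix $Z$, which is bounded because the bases are orthonormal. This is why the constants are uniform in the subspaces. Under (H1)--(H3), Theorem~\ref{thm:higher} shows that the choice $q=1$ made in practice gives local order at least four, for square and rectangular transfer functions alike.

Like the original theorem, both results are conditional. They do not show that the iterates approach the dominant pole, or that the lower bound (H2) persists from one iteration to the next.

\end{document}
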